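# Sharp error bounds for suitably weighted averages of infinitely many nonexpansive mappings in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $C$ be a compact convex subset of $\mathbb R^d$, $d\ge2$, and let $T_1,T_2,\dots:C\to C$ be nonexpansive mappings with a common fixed point. We prove that there are positive weights, depending on the family, for which $L=\sum_k\omega_kT_k$ satisfies

$$\|x-Lx\|\ge c_q\sup_k\|x-T_kx\|^q\quad(x\in C)\qquad\text{for every } q>\max\Big\{2,\frac{d+1}2\Big\}.$$

No regularity is assumed, the constant does not depend on the family, and the threshold cannot be lowered. For Hölder regular families we also find the sharp threshold exponent in an error bound for $L$. The weights come from a fixed point theorem and are not computed. For such families and weights, an explicit iteration converges to the minimum norm solution of the hierarchical fixed point problem, even when no finite subfamily determines the constraint set.

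**Key–Words:** Nonexpansive mapping, Infinite family, Error bound, Macbeath region, Hierarchical fixed point, Minimum norm

## 1 Introduction

Let $C$ be a compact convex subset of the Euclidean space $\mathbb R^d$, $d\ge2$, with diameter $D>0$, and let $P_C$ be the metric projection onto $C$. Let $T_k:C\to C$, $k\ge1$, be nonexpansive, that is, 1-Lipschitz, and suppose that $F=\bigcap_kFix(T_k)$ is nonempty. By *weights* we mean positive numbers $\omega_k$ with sum one. They define the averages

$$L=\sum_{k=1}^\infty\omega_kT_k,\qquad L_n=\frac{\sum_{k\le n}\omega_kT_k}{\sum_{k\le n}\omega_k}.$$

Write $d_F(x)$ for the distance from $x$ to $F$, and put $\rho(x)=\sup_k\|x-T_kx\|$. Then

$$\|x-Lx\|\le\rho(x)\le2d_F(x).$$

By a lemma of Bruck [1], these three quantities vanish together. Our subject is the reverse inequalities.

Such inequalities are needed for the hierarchical fixed point problem. Given a nonexpansive $S:C\to C$, it asks for

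$$x^*\in F\quad\text{with}\quad\langle(I-S)x^*,x^*-x\rangle\le0\quad\text{for all }x\in F.\tag{1}$$

The case of one mapping was studied by Maingé and Moudafi [2], Xu [3], and Yao, Chen and Xu [4]. For an infinite family, He and Guo [5] proposed the iteration

$$x_{n+1}=P_C\big[\beta_n(\alpha_nf(x_n)+(1-\alpha_n)Sx_n)+(1-\beta_n)L_nx_n\big],\tag{2}$$

where $f$ is a contraction. The choice $f=0$ selects the solution of minimum norm. Their convergence theorem assumes

$$\|x-L_nx\|\ge\gamma\,d_F(x).\tag{3}$$

But (3) forces $F=\bigcap_{k\le n}Fix(T_k)$, and replacing $L_n$ by $L$ does not remove this defect (Remark 6). It excludes even a disc described by its tangent half-planes. This raises the question of which error bound the average of a truly infinite family can have.

For finite families, regularity passes to the average through the inequality

$$\sum_k\omega_k\|x-T_kx\|^2\le2\|x-Lx\|\,d_F(x),\tag{4}$$

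with constants that depend on $\min_k\omega_k$; see [6–8]. In work on infinite families, such as [9, 10], an averaged error bound is usually a hypothesis. For linear functionals, the theorem of Kiefer and Wolfowitz [11] gives weights for which a mean square controls the supremum. We know of no sharp counterpart for nonlinear mappings. Combining (4) with nets of $C$ gives $\|x-Lx\|\ge c\rho(x)^q$ only for $q>d+2$.

In this paper we determine the thresholds. For an arbitrary family, Theorem 8 gives weights with $\|x-Lx\|\ge c_q\rho(x)^q$ for every $q$ greater than

$$q_d=\max\{2,(d+1)/2\}.$$

Call the family *regular of order* $a\ge1$ if $\rho\ge\kappa\,d_F^{\,a}$ on $C$ for some $\kappa>0$. This condition involves no weights. Put $m=\max\{1,\dim F\}$. For such a family, Theorem 10 gives weights with $\|x-Lx\|\ge\gamma_s d_F(x)^s$ for every $s$ greater than

$$s_0=\begin{cases}a+\dfrac{d-1}2,&m=d,\\[2mm]2a+\dfrac{m-3}2,&m<d.\end{cases}\tag{5}$$

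For $a=1$ both expressions equal $(m+1)/2$. Theorem 11 shows that neither threshold can be lowered, and Theorem 12 applies the result to (1).

The main difficulty is cancellation among the vectors $x-T_kx$: giving more weight to one mapping may decrease $\|x-Lx\|$. We therefore obtain the weights as an equilibrium, using Nash's map [12]. The other ingredient is a new sampling inequality for firmly nonexpansive mappings (Proposition 7). It rests on coverings by Macbeath regions, a known tool in the approximation of convex bodies [13–15].

The following notation is used.

- $\mathbb B$ is the closed Euclidean unit ball.
- For a bounded set $Y$, $h_Y(\xi)=\sup_{y\in Y}\langle\xi,y\rangle$ and $w_Y(\xi)=h_Y(\xi)+h_Y(-\xi)$.
- $\Sigma=\{\omega\in\ell^1:\omega_k\ge0,\ \sum_k\omega_k=1\}$, with the norm topology.
- $A_k=(I-T_k)/2$, and $A_\omega=\sum_k\omega_kA_k$ for $\omega\in\Sigma$.

## 2 Preliminaries

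We begin with three standard facts. The first restates the firm nonexpansiveness of $A_k$.

**Lemma 1** *The set $F$ is compact and convex, $\rho$ is continuous, and $A_\omega x$ is continuous in $\omega$ uniformly for $x\in C$. For $x,y\in C$,*

$$\langle A_\omega x-A_\omega y,x-y\rangle\ge\sum_k\omega_k\|A_kx-A_ky\|^2.\tag{6}$$

*Taking $y\in F$ gives*

$$h_F(A_\omega x)\le\langle A_\omega x,x\rangle,\qquad\sum_k\omega_k\|A_kx\|^2\le\|A_\omega x\|\,d_F(x).\tag{7}$$

**Lemma 2** *[16] For every convex body $Q\subset\mathbb R^m$ there are a point $e$ and an ellipsoid $E$ centred at $0$ such that $e+E\subset Q\subset e+mE$.*

**Lemma 3** *[17] Let $u_n\ge0$ and $u_{n+1}\le(1-\gamma_n)u_n+\gamma_n\delta_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\limsup\delta_n\le0$. Then $u_n\to0$.*

The next lemma is a form of the covering by Macbeath regions [14]. Its exponent goes back to Dudley [13], and the idea of counting primal and polar volumes together appears in [15]. We prove the form that we need.

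**Lemma 4** *For each $m\ge1$ there is a constant $N_m$ with the following property. Let $0<\sigma\le1$, and let $Z\subset\mathbb R^d$ be nonempty, bounded and of affine dimension at most $m$. Then $Z$ has a partition into at most $N_m\sigma^{-(m-1)/2}\log(e/\sigma)$ sets $Y$ satisfying*

$$w_Y(\xi)\le h_Z(\xi)-\langle\xi,y\rangle+\sigma w_Z(\xi)\qquad(y\in Y,\ \xi\in\mathbb R^d).\tag{8}$$

**Proof:** The statement is affinely invariant and is trivial for a point. By Lemma 2 we may assume that $Z\subset\mathbb R^m$ and $\mathbb B\subset\overline{\rm conv}\,Z\subset m\mathbb B$. All constants below depend only on $m$.

Put $K=(1+\sigma)\overline{\rm conv}\,Z$ and $D_x(\xi)=h_K(\xi)-\langle\xi,x\rangle$. For $x\in K$ we have ${\rm dist}(x,\partial K)=\min_{\|\xi\|=1}D_x(\xi)$. For $y\in Z$, the number $D_y(\xi)$ lies between $\sigma\|\xi\|$ and the right side of (8).

For $x\in Z$, apply Lemma 2 to $Q_x=\{\xi:D_x(\xi)\le1\}$ to obtain $e_x$ and $E_x$. Define the norm $\|v\|_x=h_{E_x}(v)$. Since $0\in Q_x$, we have $Q_x\subset Q_x-Q_x\subset2mE_x$. Also $2E_x\subset Q_x-Q_x$. Hence

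$$|\langle\xi,v\rangle|\le2mD_x(\xi)\|v\|_x,\qquad D_y\le\lambda D_x\ \Rightarrow\ \|\cdot\|_x\le\lambda m\|\cdot\|_y.\tag{9}$$

Call $x,y\in Z$ *neighbours* if $\|x-y\|_x\le4$ and $\|x-y\|_y\le4$. By (9), the norms of neighbours agree within the factor $\Lambda=m(1+8m)$.

Let $r=1/(8m)$ and

$$U_x=\{u:\|u-x\|_x\le r\},\qquad G_x=e_x+\tfrac12E_x.$$

The product of the volumes of $U_x$ and $G_x$ is a positive constant. For $u\in U_x$, (9) gives $\frac34D_x\le D_u\le\frac54D_x$ and $w_{U_x}\le\frac12D_x\le D_u$. Thus every subset of $Z\cap U_x$ satisfies (8), and it suffices to cover $Z$ by few sets $U_x$.

If $U_x$ meets $U_y$, then $D_y\le2D_x$, so $\|x-y\|_x\le r+2mr$. By symmetry, $x$ and $y$ are neighbours. If $\xi\in G_x\cap G_y$, then $\xi+\frac12E_x\subset Q_x$, so

$$\langle\xi,y-x\rangle+\tfrac12\|y-x\|_x\le1.$$

Adding the symmetric inequality shows again that $x$ and $y$ are neighbours.

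Let $Z_t=\{y\in Z:t\le{\rm dist}(y,\partial K)<2t\}$. Choose $x_1,x_2,\dots\in Z_t$, with $x_j\notin\bigcup_{i<j}U_{x_i}$, for as long as possible. In the norm $\|\cdot\|_{x_l}$, the chosen neighbours of $x_l$ are $r/\Lambda$-separated and lie in a ball of radius $4$. Their number is therefore bounded, so both families $\{U_{x_i}\}$ and $\{G_{x_i}\}$ have bounded overlap.

The sets $U_{x_i}$ lie in $\{u\in K:{\rm dist}(u,\partial K)\le3t\}$, which has volume $O(t)$. The sets $G_{x_i}$ lie in $t^{-1}\mathbb B$. By the Cauchy–Schwarz inequality, the number of chosen points is $O((t\cdot t^{-m})^{1/2})$. When the selection stops, $Z_t$ is covered. It remains to sum over the values $t=2^i\sigma\le2m$, $i\ge0$. □

The last lemma will produce the weights.

**Lemma 5** *For $i$ in a countable set, let $\mu_i>0$ satisfy $\sum_i\mu_i\le1/2$. Let $I_i\subset\mathbb N$ be finite and nonempty, and let $O_{i,k}\subset\Sigma$ be open for $k\in I_i$. Then there is $\omega\in\Sigma$, with all $\omega_k>0$, such that each set*

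$$V_i=\{k\in I_i:\omega\in O_{i,k}\}$$

*either is empty or satisfies $\sum_{k\in V_i}\omega_k\ge\mu_i$.*

**Proof:** Choose continuous functions $g_{i,k}:\Sigma\to[0,1]$ that are positive exactly on $O_{i,k}$. Let $\Pi$ be the product of the probability simplices on the sets $I_i$. It is compact and convex in the product topology. For $\pi\in\Pi$ put

$$\omega_k(\pi)=\Big(1-\sum_i\mu_i\Big)2^{-k}+\sum_i\mu_i\pi^i_k.$$

This defines a continuous map from $\Pi$ to $\Sigma$. By the Schauder–Tychonoff theorem, the map

$$\pi^i_k\mapsto\frac{\pi^i_k+g_{i,k}(\omega(\pi))}{1+\sum_{l\in I_i}g_{i,l}(\omega(\pi))}$$

has a fixed point. There $\pi^i_k\sum_lg_{i,l}=g_{i,k}$. If $V_i\ne\emptyset$, the sum is positive, so $\pi^i$ is supported on $V_i$. Hence $\omega=\omega(\pi)$ has the stated property. □

## 3 Main result

We first explain the form that the results must take.

**Remark 6** (1) *A linear bound makes the family essentially finite.* Suppose that $\|x-Lx\|\ge\gamma d_F(x)$ on $C$, and choose $n$ with $2\sum_{k>n}\omega_k<\gamma$. A common fixed point $x$ of $T_1,\dots,T_n$ satisfies $\|x-Lx\|\le2d_F(x)\sum_{k>n}\omega_k$. Hence it belongs to $F$.

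(2) *The weights must depend on the family.* Given weights, put $r_n=\sum_{k>n}\omega_k$ and $t_n=1/\log(e/r_n)$. On the segment $[0,1]$ let $T_kx=\min\{x,t_k\}$. Then $\rho(x)=d_F(x)=x$, whereas $|t_n-Lt_n|\le e^{1-1/t_n}$.

(3) *The dimension must be finite.* On the unit ball of $\ell^2$ let $T_kx=x-\langle x,u_k\rangle u_k$, where $\{u_k\}$ is dense in the unit sphere. Then $\rho(x)=d_F(x)=\|x\|$. For all weights $I-L$ is compact, so $\inf_{\|x\|=1}\|x-Lx\|=0$.

The key step is the following inequality. Its point is that one measure serves all mappings $A$, and that its left side is linear in $A$.

**Proposition 7** *There is an increasing function $\Psi:[0,1]\to[0,1]$, depending only on $d$, with $\inf_{0<\varepsilon\le1}\Psi(\varepsilon)/\varepsilon^q>0$ for every $q>q_d$, and with the following property. Let $Z\subset\mathbb R^d$ be compact with diameter at most $1$, and let $p\in Z$. Then there is a probability measure $\nu$ on $Z\times Z$ such that*

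$$\int\langle Ax-Ay,x-y\rangle\,d\nu(x,y)\ge\Psi\Big(\max_{x\in Z}\|Ax\|\Big)\tag{10}$$

*for every $A:Z\to\mathbb R^d$ satisfying $Ap=0$ and $\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2$ on $Z\times Z$.*

**Proof:** It suffices to prove (10) for one $q>q_d$ at a time, with $\Psi(\varepsilon)=c\varepsilon^q$ and $c=c(d,q)\in(0,1]$. We can then average the measures and the functions for $q=q_d+1/j$ with coefficients $2^{-j}$. Assume $p=0$ and $Z\ne\{0\}$. The proof has five steps.

**Step 1.** We construct $\nu$.

Put $\eta=(q-q_d)/2$. Choose $\sigma>0$ so small that $\tau=3\sigma<1$ and

$$2M\le\tau^{-(d-1)/2-\eta},\qquad\text{where } M=N_d\,\sigma^{-(d-1)/2}\log(e/\sigma).\tag{11}$$

Choose an integer $\Delta\ge1$ with $\tau^{\eta\Delta}\le\sigma/2$.

The only cell of level $0$ is $Z$. Lemma 4 splits each cell of level $\ell$ into at most $M$ cells of level $\ell+1$. Let $Y_\ell(x)$ be the cell of level $\ell$ containing $x$.

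In each cell $Y$ take a maximal $\sigma/2$-separated set for the norm whose unit ball is $\overline{\rm conv}(Y-Y)$. Call its elements the *test points* of $Y$. There are at most $(1+4/\sigma)^d$ of them, and for every $\xi$ one of them satisfies

$$\langle\xi,z\rangle\ge h_Y(\xi)-\tfrac\sigma2w_Y(\xi).\tag{12}$$

Choose a basis $c_1,\dots,c_n\in Z$ of the span of $Z$ with maximal absolute determinant, and put $c_0=0$. By Cramer's rule, all points of $Z$ have coordinates in $[-1,1]$ in this basis.

Now draw a level $\ell\ge0$ with probability $2^{-\ell-1}$. Draw $z$ uniformly among all test points of that level. Finally draw two entries independently and uniformly from the list $(z,c_0,\dots,c_n)$. Let $\nu$ be the law of this pair.

**Step 2.** We remove a skew-symmetric part from $A$.

Let $\varepsilon=\max_Z\|A\cdot\|$; we may assume $\varepsilon>0$. Write $b(x,y)=\langle Ax-Ay,x-y\rangle$, and let $\Gamma(z)$ be the largest value of $b$ on pairs from $(z,c_0,\dots,c_n)$. Then $\Gamma(z)\le2\varepsilon$.

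Define a skew-symmetric linear map $J$ on the span of $Z$ by

$$\langle Jc_i,c_j\rangle=\tfrac12\big(\langle Ac_i,c_j\rangle-\langle Ac_j,c_i\rangle\big),$$

and put $R=A-J$. Then $\langle Rx-Ry,x-y\rangle=b(x,y)$, and

$$\langle Rx,y\rangle+\langle Ry,x\rangle=b(x,0)+b(y,0)-b(x,y).$$

The matrix $\langle Rc_i,c_j\rangle$ is symmetric, so its entries have absolute value at most $\Gamma(z)$. It follows in turn that $|\langle Rc_i,z\rangle|\le d\,\Gamma(z)$ and $|\langle Rz,c_i\rangle|\le(d+2)\Gamma(z)$. Since $\|Az\|^2\le b(z,0)$, we obtain

$$w_Z(Rz)+\|Az\|^2\le(2d(d+2)+1)\Gamma(z)\le5d^2\,\Gamma(z)\qquad(z\in Z).\tag{13}$$

**Step 3.** We establish a dichotomy at each level.

For $x\in Z$ and $Y=Y_\ell(x)$ set

$$\Phi_\ell(x)=w_Y(Rx)+\|Ax\|^2,\qquad\Theta_\ell(x)=h_Y(Rx)-\langle Rx,x\rangle+\|Ax\|^2.$$

The number $\Phi_\ell(x)$ is nonincreasing in $\ell$. Call $x$ *deep at level* $\ell$ if $\Theta_\ell(x)\ge2\sigma\Phi_\ell(x)$.

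If $x$ is not deep at level $\ell$, then (8) gives

$$\Phi_{\ell+1}(x)\le\Theta_\ell(x)+\sigma\Phi_\ell(x)\le\tau\Phi_\ell(x).\tag{14}$$

If $x$ is deep at level $\ell$, choose a test point $z$ of $Y$ satisfying (12) for $\xi=Rx$. Then

$$\begin{aligned}\Phi_\ell(z)&\ge\langle Rz,z-x\rangle+\|Az\|^2\\&\ge\langle Rx,z-x\rangle+\|Az-Ax\|^2+\|Az\|^2\\&\ge\langle Rx,z-x\rangle+\tfrac12\|Ax\|^2\\&\ge\tfrac12\Theta_\ell(x)-\tfrac\sigma2\Phi_\ell(x)\ \ge\ \tau^{\eta\Delta}\Phi_\ell(x).\end{aligned}\tag{15}$$

**Step 4.** We find a test point at which $\Phi_0$ is large.

Choose $x_0$ with $\|Ax_0\|=\varepsilon$. Then $\Phi_\ell(x_0)\ge\varepsilon^2$ for all $\ell$, while $\Phi_0(x_0)\le10d^2\varepsilon$ by (13). By (14), there is a first level $\ell_0$ at which $x_0$ is deep, and

$$\tau^{\ell_0}\ge\varepsilon/(10d^2).\tag{16}$$

Let $\ell\le\ell_0$ be the smallest level at which some $x\in Z$ is deep and satisfies $\Phi_\ell(x)\ge\tau^{\eta(\ell_0-\ell)}\varepsilon^2$. By (15), a test point $z$ of level $\ell$ satisfies

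$$\Phi_\ell(z)\ge\tau^{\eta(\ell_0-\ell+\Delta)}\varepsilon^2.$$

For $0\le j\le\ell-\Delta$ this implies $\Phi_j(z)\ge\tau^{\eta(\ell_0-j)}\varepsilon^2$. By minimality of $\ell$, the point $z$ is not deep at any such level $j$. Hence (14) gives $\Phi_\ell(z)\le\tau^{\ell-\Delta}\Phi_0(z)$. This inequality is trivially true when $\ell<\Delta$. Therefore

$$\Phi_0(z)\ge\tau^{(1+\eta)\Delta}\,\tau^{-\ell+\eta\ell_0}\,\varepsilon^2.\tag{17}$$

**Step 5.** We estimate the integral.

Below, $c$ denotes positive constants depending only on $d$ and $q$. The pair that realizes $\Gamma(z)$ has $\nu$-measure at least $c(2M)^{-\ell}$. Since $b\ge0$, formulas (11), (13) and (17) give

$$\int b\,d\nu\ge c\,\tau^{\ell((d-3)/2+\eta)+\eta\ell_0}\,\varepsilon^2.$$

Now $\ell\le\ell_0$ and $\max\{0,(d-3)/2\}=q_d-2$, so the exponent of $\tau$ is at most $\ell_0(q-2)$. By (16), $\int b\,d\nu\ge c\varepsilon^q$. □

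**Theorem 8** *Let $C\subset\mathbb R^d$, $d\ge2$, be compact and convex with diameter $D>0$. Let $T_k:C\to C$, $k\ge1$, be nonexpansive with a common fixed point. Then there are weights such that, for every $q>\max\{2,(d+1)/2\}$,*

$$\|x-Lx\|\ge c(d,q)\,D^{1-q}\sup_k\|x-T_kx\|^q\qquad(x\in C).\tag{18}$$

*The constant $c(d,q)>0$ depends only on $d$ and $q$.*

**Proof:** By scaling, assume $D=1$. For $j\ge1$ put

$$\varepsilon_j=2^{-j},\qquad\mu_j=\frac1{2j(j+1)},\qquad\delta_j=\frac{\mu_j\Psi(\varepsilon_j)}3.$$

By compactness, there is a finite nonempty set $I_j$ such that each $x\in C$ with $\rho(x)\ge4\varepsilon_j$ satisfies $\|A_kx\|>\varepsilon_j$ for some $k\in I_j$. Apply Lemma 5 to the open sets

$$O_{j,k}=\{\omega\in\Sigma:\ \|A_\omega x\|<\delta_j\text{ and }\|A_kx\|>\varepsilon_j\text{ for some }x\in C\},$$

and let $\omega$ be the resulting weights.

Suppose that $V_j\ne\emptyset$. The set $Z=\{x\in C:\|A_\omega x\|\le\delta_j\}$ is compact and contains a point $p\in F$. Let $\nu$ be the measure of Proposition 7. For $k\in V_j$ we have $\max_Z\|A_k\cdot\|>\varepsilon_j$. Hence

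$$\mu_j\Psi(\varepsilon_j)\le\sum_k\omega_k\int\langle A_kx-A_ky,x-y\rangle\,d\nu=\int\langle A_\omega x-A_\omega y,x-y\rangle\,d\nu\le2\delta_j.$$

This contradicts the definition of $\delta_j$. So every $V_j$ is empty, and $\rho(x)\ge4\varepsilon_j$ implies $\|A_\omega x\|\ge\delta_j$.

Given $x\notin F$, choose $j$ with $4\varepsilon_j\le\rho(x)<8\varepsilon_j$. The lower bound for $\Psi$, with an exponent strictly between $q_d$ and $q$, gives $\delta_j\ge c\,\varepsilon_j^q$. This proves (18). □

**Remark 9** By repeating mappings, Theorem 8 covers finite families, with a constant independent of their size. It also gives a convergence rate without regularity. Halpern's iteration $x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}Lx_n$ satisfies $\|x_n-Lx_n\|\le2D/(n+1)$ by [18]. With the above weights, $\sup_k\|x_n-T_kx_n\|=O(n^{-1/q})$ for each $q>q_d$, uniformly over all families on $C$.

For a regular family of order $a$, (18) yields an error bound with any exponent above $aq_d$. We next obtain the sharp threshold.

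**Theorem 10** *In the setting of Theorem 8, suppose that $\rho\ge\kappa\,d_F^{\,a}$ on $C$, where $\kappa>0$ and $a\ge1$. Let $m=\max\{1,\dim F\}$, and let $s_0$ be given by (5). Then there are weights and a constant $\gamma>0$ such that*

$$\|x-Lx\|\ge\gamma\,\frac{d_F(x)^{s_0}}{\log^3(eD/d_F(x))}\qquad(x\in C\setminus F).\tag{19}$$

*In particular, for every $s>s_0$ there is $\gamma_s>0$ with $\|x-Lx\|\ge\gamma_sd_F(x)^s$ on $C$.*

**Proof:** Assume $D=1$. There are three steps.

**Step 1.** We cover each shell around $F$ by convex pieces.

Let $t=2^{-j}$, $j\ge0$. Partition $F$ by Lemma 4 with $\sigma=t/8$. Partition $t\mathbb B$ into sets of diameter at most $t/8$, whose number depends only on $d$. For members $F'$ and $G$ of these two partitions, consider the points

$$x\in C\quad\text{with}\quad t/2<d_F(x)\le t,\quad P_Fx\in F',\quad x-P_Fx\in G.\tag{20}$$

If there are any, call their closed convex hull $Y$ a *piece of scale* $j$. The pieces cover $C\setminus F$, and the number of pieces of scale $j$ is $O((j+1)t^{-(m-1)/2})$.

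For $x$ as in (20), inequality (8) gives

$$w_Y(\xi)\le w_{F'}(\xi)+\tfrac t8\|\xi\|\le h_F(\xi)-\langle\xi,P_Fx\rangle+\tfrac t4\|\xi\|.\tag{21}$$

For $\xi=(x-P_Fx)/d_F(x)$ this says $w_Y(\xi)\le t/4$. Since $d_F(y)\ge\langle\xi,y\rangle-h_F(\xi)$ and $d_F$ is convex, we have $t/4\le d_F\le t$ on $Y$.

Inequality (21) also gives $w_Y(\xi)\le h_F(\xi)-\langle\xi,x\rangle+\frac54t\|\xi\|$, which extends by convexity to all $x\in Y$. Taking $\xi=A_\omega x$ and using (7), we get

$$\langle A_\omega x,x-y\rangle\le\tfrac54t\|A_\omega x\|\qquad(x,y\in Y,\ \omega\in\Sigma).\tag{22}$$

**Step 2.** We bound the individual residuals near a barycentre.

Let $\bar y=\sum_l\lambda_ly_l$ be a countable convex combination of points $y_l\in Y$ with $\|A_\omega y_l\|\le\delta$. If $m<d$, put $\hat y=\bar y$. If $m=d$, fix a ball $c+r\mathbb B\subset F$ and put $\hat y=\bar y+\frac t8(c-\bar y)$. In both cases $\hat y\in C$ and $d_F(\hat y)\ge t/8$.

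Let $m<d$. By (6), (22) and $\sum_l\lambda_l(y_l-\bar y)=0$,

$$\sum_l\lambda_l\sum_k\omega_k\|A_ky_l-A_k\bar y\|^2\le\sum_l\lambda_l\langle A_\omega y_l,y_l-\bar y\rangle\le\tfrac54t\delta.$$

By (7), $\sum_k\omega_k\|A_ky_l\|^2\le t\delta$. Hence

$$\sum_k\omega_k\|A_k\hat y\|^2\le5t\delta.\tag{23}$$

Let $m=d$. The first part of (7), applied to a single mapping, gives $\langle A_k\hat y,\hat y-c\rangle\ge r\|A_k\hat y\|$. Since $\bar y-\hat y=\frac t{8-t}(\hat y-c)$, monotonicity and (22) yield

$$\frac{tr}8\sum_k\omega_k\|A_k\hat y\|\le\langle A_\omega\hat y,\bar y-\hat y\rangle\le\sum_l\lambda_l\langle A_\omega y_l,y_l-\hat y\rangle\le2t\delta.\tag{24}$$

**Step 3.** We choose the weights.

Assign to each piece of scale $j$ the number $\mu_j=c_0t^{(m-1)/2}(j+1)^{-3}$, where $c_0>0$ is so small that the total over all pieces is at most $1/2$. Put $\varphi_j=\frac\kappa4(t/8)^a$ and

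$$\delta_j=\frac{\mu_j\varphi_j^2}{6t}\quad(m<d),\qquad\delta_j=\frac{r\mu_j\varphi_j}{17}\quad(m=d).$$

By regularity and compactness, there is a finite nonempty set $I_j$ such that each $x\in C$ with $d_F(x)\ge t/8$ satisfies $\|A_kx\|>\varphi_j$ for some $k\in I_j$.

For a piece $Y$ of scale $j$, fix a dense sequence $\{y_l\}$ in $Y$. Consider the open set

$$O_Y=\{\omega\in\Sigma:\min_{y\in Y}\|A_\omega y\|<\delta_j\}.$$

For $\omega\in O_Y$, take $\lambda_l$ proportional to $2^{-l}(\delta_j-\|A_\omega y_l\|)_+$. The point $\hat y=\hat y_Y(\omega)$ of Step 2 then depends continuously on $\omega$. Apply Lemma 5 to the open sets

$$O_{Y,k}=\{\omega\in O_Y:\|A_k\hat y_Y(\omega)\|>\varphi_j\},\qquad k\in I_j.$$

Suppose that the resulting $\omega$ lies in some $O_Y$. Then $V_Y\ne\emptyset$, so the indices with $\|A_k\hat y\|>\varphi_j$ have total weight at least $\mu_j$. This contradicts (23) or (24) with $\delta=\delta_j$.

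Thus $\|A_\omega x\|\ge\delta_j$ on every piece of scale $j$. In both cases $\delta_j$ is a constant multiple of $t^{s_0}(j+1)^{-3}$, which proves (19). □

We now show that both thresholds are optimal.

**Theorem 11** *Let $d\ge2$.*

*(i) For each $a\ge1$ and each integer $1\le m\le d$, there are a set $C$ and a regular family of order $a$, with $\dim F=m$, such that*

$$\inf_{x\in C\setminus F}\|x-Lx\|/d_F(x)^s=0$$

*for all weights and all $s<s_0$. If $m=d$, this holds also for $s=s_0$.*

*(ii) For each $q<q_d$ there are a set $C$ and a family such that $\inf_{x\in C\setminus F}\|x-Lx\|/\rho(x)^q=0$ for all weights. If $d\ge3$, this holds also for $q=q_d$.*

**Proof:** Let $0<t\le1$. If $u\in\mathbb R^m$ is a unit vector and $y$ is uniform on the sphere of radius $1+t$, then

$${\rm Prob}\{\langle y,u\rangle>1\}=O(t^{(m-1)/2}),\tag{25}$$

because this cap has angular radius $O(\sqrt t)$.

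**Step 1.** We prove (i) for $m=d$.

Let $C=2\mathbb B$, and let $(u_k,t_k)$ be dense in the product of the unit sphere and $(0,1)$. Define

$$T_kx=x-\min\{t_k^a,(\langle x,u_k\rangle-1-t_k)_+\}\,u_k.$$

This mapping changes one orthogonal coordinate in a 1-Lipschitz way and fixes $\mathbb B$ pointwise. So it is nonexpansive and maps $C$ into itself. If $\|x\|=1+t$, approximating $(x/\|x\|,t/2)$ by $(u_k,t_k)$ gives $\rho(x)\ge(t/2)^a$. Hence $F=\mathbb B$, and the family is regular of order $a$.

For such $x$, we have $T_kx=x$ unless $t_k<t$ and $\langle x,u_k\rangle>1$. By (25), the mean of $\|x-Lx\|$ over this sphere is

$$O\Big(t^{a+(d-1)/2}\sum_{k:\,t_k<t}\omega_k\Big)=o(t^{s_0})\qquad(t\to0).$$

**Step 2.** We prove (i) for $m<d$.

Let $C$ be the ball of radius $3$ about $0$ in the subspace $\mathbb R^m\times\mathbb R$, with points $x=(y,v)$. Let $\{u_k\}_{k\ge2}$ be dense in the unit sphere of $\mathbb R^m$, and put $g_k(y)=(\langle y,u_k\rangle-1)_+^a$. Let $T_1$ be the projection onto $\{v\le0\}$. For $k\ge2$, let $T_k$ be the projection onto $\{v\ge g_k(y)\}$. These mappings fix $0$ and therefore preserve $C$. Their common fixed point set is $F=\{(y,0):\|y\|\le1\}$.

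The $g_k$ are uniformly Lipschitz on $C$. Hence, for a constant $K$,

$$v\le\rho(x),\qquad(\|y\|-1)_+^a-v\le K\rho(x).$$

It follows that $|v|+(\|y\|-1)_+^a=O(\rho(x))$, so the family is regular of order $a$.

Fix weights. By (25), there is $y$ with $\|y\|=1+t$ for which the indices with $g_k(y)>0$ have total weight $O(t^{(m-1)/2})$. Let $x=(y,v)$ with $0\le v\le t^a$. Only these indices contribute to the first component of $x-Lx$.

For each of them, $x-T_kx=\lambda(\xi,-1)$, where $0\le\lambda\le t^a$ and $\xi$ is a subgradient of $g_k$ at $y-\lambda\xi$. As $\xi$ is a nonnegative multiple of $u_k$, we have $\langle y-\lambda\xi,u_k\rangle\le1+t$. Thus $\|\xi\|\le at^{a-1}$.

The last component of $x-Lx$ is nonpositive at $v=0$ and positive at $v=t^a$. Choose $v$ at which it vanishes. Then $d_F(x)\ge t$ and

$$\|x-Lx\|=O(t^{2a-1+(m-1)/2})=O(t^{s_0}).$$

**Step 3.** We deduce (ii).

For $d\ge3$, use Step 1 with $a=1$. For $d=2$, use Step 2 with $m=1$. There $\rho(x)\ge\kappa t^a$ and $\|x-Lx\|=O(t^{2a-1})$, so it suffices to choose $a$ with $2-1/a>q$. □

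Finally, we return to problem (1), whose solution set we denote by $\Omega$. The convergence argument follows [3–5]. The new input is Theorem 10, which takes the place of hypothesis (3).

**Theorem 12** *Assume the hypotheses of Theorem 10 and use its weights. Let $S:C\to C$ be nonexpansive, and let $f:C\to\mathbb R^d$ have Lipschitz constant $\alpha<1$. Let $\alpha_n,\beta_n\in(0,1)$ and $k_n\in\mathbb N$ satisfy*

*(H1) $\alpha_n\to0$, $n\alpha_n\beta_n\to\infty$ and $|\alpha_n-\alpha_{n-1}|+|\beta_n-\beta_{n-1}|/\beta_n=O(1/n)$;*

*(H2) $\beta_n=o(\alpha_n^s)$ for some $s>s_0$;*

*(H3) $\sum_{k>k_n}\omega_k=O(n^{-2})$.*

*Then, for every $x_0\in C$, iteration (2) with $L_{k_n}$ in place of $L_n$ converges to the unique point satisfying $x^*=P_\Omega f(x^*)$. For $f=0$ this is the minimum norm solution of (1).*

**Proof:** Write the iteration as $x_{n+1}=P_CG_nx_n$. The mapping $G_n$ has Lipschitz constant at most $1-\gamma_n$, where $\gamma_n=(1-\alpha)\alpha_n\beta_n$. By (H1), $1/n=o(\gamma_n)$ and $\sum\gamma_n=\infty$.

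**Step 1.** We show that $d_F(x_{n+1})=o(\alpha_n)$.

We have $\|L_{k_n}x-Lx\|\le D\sum_{k>k_n}\omega_k$. Hence $\sup_{x\in C}\|G_nx-G_{n-1}x\|=O(\beta_n/n)$. The numbers $e_n=\|x_{n+1}-x_n\|/\beta_n$ therefore satisfy, for large $n$,

$$e_n\le(1-\gamma_n)(1+O(1/n))e_{n-1}+O(1/n)\le(1-\gamma_n/2)e_{n-1}+o(\gamma_n).$$

By Lemma 3, $e_n\to0$. Consequently

$$G_nx_n=\beta_nSx_{n+1}+(1-\beta_n)Lx_{n+1}+o(\beta_n).\tag{26}$$

As $Lx_{n+1}\in C$, this gives $\|x_{n+1}-Lx_{n+1}\|=O(\beta_n)$. Theorem 10 and (H2) prove the claim.

**Step 2.** We show that all cluster points lie in $\Omega$.

For $u\in F$, the projection inequality gives $\langle G_nx_n-x_{n+1},x_{n+1}-u\rangle\ge0$. Insert (26), use $\langle x-Lx,x-u\rangle\ge0$, and divide by $\beta_n$. This yields

$$\limsup_n\langle(I-S)x_n,x_n-u\rangle\le0.$$

Together with Step 1, this proves the claim. In particular $\Omega\ne\emptyset$. By Minty's lemma, $\Omega$ is closed and convex, so $x^*$ is well defined.

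**Step 3.** We prove convergence.

Step 2 gives $\limsup_n\langle f(x^*)-x^*,x_{n+1}-x^*\rangle\le0$. By (1) and Step 1,

$$\langle Sx^*-x^*,x_{n+1}-x^*\rangle\le D\,d_F(x_{n+1})=o(\alpha_n).$$

Hence $\langle G_nx^*-x^*,x_{n+1}-x^*\rangle\le o(\gamma_n)$. The projection inequality now gives

$$\|x_{n+1}-x^*\|^2\le(1-\gamma_n)\|x_n-x^*\|\,\|x_{n+1}-x^*\|+o(\gamma_n).$$

Thus $\|x_{n+1}-x^*\|^2\le(1-\gamma_n)\|x_n-x^*\|^2+o(\gamma_n)$, and Lemma 3 applies. □

**Remark 13** (1) Conditions (H1) and (H2) hold for $\alpha_n=(n+2)^{-u}$ and $\beta_n=(n+2)^{-v}$ when $u>0$, $v>s_0u$ and $u+v<1$. We do not claim that this range is optimal. The choice $\alpha_n=1/\log(n+3)$, $\beta_n=(n+2)^{-1/2}$ works for every $s_0$.

(2) Regularity is automatic in two common cases. Suppose that the $T_k$ are projections onto closed convex sets and that $c+r\mathbb B\subset F$ with $r>0$. Then $(rx+\rho(x)c)/(r+\rho(x))\in F$, so $a=1$; this observation goes back to [19]. It covers the disc mentioned in Section 1.

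Suppose instead that $T_k=T(\zeta_k,\cdot)$, where $T$ is continuous and semialgebraic on a compact semialgebraic set $\Xi\times C$, and $\{\zeta_k\}$ is dense in $\Xi$. Then $\rho$ is continuous and semialgebraic, and the Łojasiewicz inequality [20] gives regularity of some order.

(3) We have not decided whether the endpoint exponent can always be attained in Theorem 8 when $d=2$, or in Theorem 10 when $m<d$.
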